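\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\cd}{\operatorname{cd}}
\newcommand{\Irr}{\operatorname{Irr}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Exposure Is Uncomputable for the\\ Fixed-Observation CFG Learner\\
\large From undecidable laminar locking to decidable reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuriyama recently computed, for explicit finite families, exactly how much
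positive data a substitution-based grammar learner needs. We prove that this
cannot be done in general. For the fixed-observation CFG learner, the minimum
size of a characteristic sample is not computable from the alphabet, the
observer and the target, even when the target is a regular language recognized
by the observer. Deciding whether a given sample is characteristic is
$\Pi^0_1$-complete already for the trivial observer and one fixed regular
target. This holds for the Clark--Eyraud grammar and for Kuriyama's MCFG
occurrence learner at every fan-out.

Both problems become solvable if the hypothesis may shorten a word repeatedly
before parsing it. The resulting reduction learner outputs rewriting procedures
instead of grammars. On substitutable targets it is sound, it locks whenever
the grammar learner does, and its locking is decidable from an MCFG for the
target. At fan-out one its hypotheses have polynomial-time membership. On
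finite substitutable targets, its saving in data over any computable
CFG-producing learner has no computable bound.
\end{abstract}

\section{Introduction}

A characteristic sample is a finite set of sentences after which a learner is
correct, whatever further positive examples arrive. Its size is a standard
measure of data efficiency \cite{Higuera1997}. For distributional learners it is
usually bounded by exposing each rule of some grammar for the target.

Kuriyama \cite{Kuriyama} asked for the exact cost. That paper gives a
spanning-forest formula for one family of finite targets and an
affine-dimension formula for another. It also exhibits samples that pass the
associated lattice test and still fail, because the substitutions they reveal
cannot be arranged as nested or disjoint parts of a single derivation. This
\emph{laminar} obstruction is analyzed there through certificates that are sound
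but are not claimed to be complete. The question behind that programme is:
\[
 \boxed{\text{Can the amount of data that a target requires be determined at all?}}
\]
There are four main results.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The characteristic-data cost $\cd_h(L)$ of the CFG learner is not
computable, even for regular $L$ recognized by $h$
(Theorem~\ref{thm:cost}). Here the alphabet and the observer are part of the
input.
\item For the trivial observer, every fixed fan-out, and the target of all
nonempty even-length words over four letters, it is undecidable whether a
sample is characteristic (Theorem~\ref{thm:locking}).
\item A reduction learner needs no more data than the grammar learner and has
an exact, decidable locking criterion, for every observer, every fan-out and
every substitutable target given by an MCFG (Theorem~\ref{thm:reduction}). Its
hypotheses are not grammars.
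\item At fan-out one, with the trivial observer and a suitable fixed alphabet,
no computable CFG-producing learner stays within a computable function of the
reduction learner's cost on all finite substitutable targets
(Theorem~\ref{thm:saving}).
\end{enumerate}

The first result is the hardest. An undecidable problem can be written into a
sample fairly directly, as in (2). In (1), however, we choose only the target
and the observer. The sample is chosen optimally, and an optimal sample would
normally bypass any encoded problem by exposing a few simple rules. We prevent
this by building a target in which certain examples must be paid for in any
case, and can be chosen to expose the moves of a walker on a grid. These
examples suffice if the walker always escapes. Any other move costs extra.

\subsection*{Relation to prior work and scope}

The setting is identification from positive data \cite{Gold1967}. The learners
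descend from those of Clark and Eyraud \cite{ClarkEyraud2007} and Yoshinaka
\cite{Yoshinaka2008,Yoshinaka2011}. We use the versions with a finite observer
due to Kuriyama \cite{KuriyamaCFG,KuriyamaMCFG}, with the conventions of
\cite{Kuriyama}. Those papers give upper bounds, worst-case lower bounds and
exact values for particular families. We know of no earlier undecidability
result for the characteristic samples of these learners.

Equality of an arbitrary CFG with a fixed unbounded regular language is
undecidable \cite{Hopcroft1969}. This does not settle our questions, since the
learner's grammars are far from arbitrary: all unary rules are symmetric, and
every factor of every example is a nonterminal. In fact a correct CFG hypothesis
is congruential, and equivalence of congruential grammars is decidable by a
theorem of Kanazawa and Kapp\'e \cite{KanazawaKappe}. The difficulty is that
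an incorrect hypothesis need not be congruential.

Several ingredients are borrowed. Clark and Eyraud already proposed reduction
systems as hypotheses. Rewriting towards shortest representatives is the idea of
Dehn's algorithm and is used for congruential grammars in \cite{KanazawaKappe}.
Section~\ref{sec:saving} uses Bennett's recording of history
\cite{Bennett1973}, and its conclusion is a nonrecursive tradeoff in the style
of Meyer and Fischer \cite{MeyerFischer1971}. We use the $\Pi^0_1$-completeness
of CFG universality and of unsolvability of Post's correspondence problem, both
given by the standard reductions \cite{HopcroftUllman}.

\section{Reconstruction setting and finite observation}

\subsection{Distributions and characteristic data}

Targets are nonempty subsets of $\Sigma^+$. An \emph{observer} is a morphism
$h:\Sigma^*\to M$ into a finite monoid given by its table. A \emph{tuple}
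$\mathbf x=(x_1,\ldots,x_d)$ has nonempty components. Its total length is
$|\mathbf x|$ and its \emph{type} is $(h(x_1),\ldots,h(x_d))$. A
\emph{context} is a word $E=u_0\Box u_1\cdots\Box u_d$ whose inner separators
$u_1,\ldots,u_{d-1}$ are nonempty. Put
\[
 \D_L(\mathbf x):=\{E:E[\mathbf x]\in L\}.
\]
The target $L$ is \emph{$(f,h)$-substitutable} if any two tuples of arity
$d\le f$ with the same type and intersecting distributions have equal
distributions. If $h$ recognizes $L$, this holds for every $f$. For $f=1$ and
trivial $h$ we simply say \emph{substitutable}.

A learner $\mathcal A$ maps finite samples to hypotheses. A finite
$C\subseteq L$ is \emph{characteristic}, or \emph{locks}, if
$L(\mathcal A(K))=L$ for all finite $K$ with $C\subseteq K\subseteq L$. With
$\|K\|:=\sum_{w\in K}(|w|+1)$, let $\cd(\mathcal A,L)$ be the least size of a
characteristic sample, or $\infty$ if there is none.

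\subsection{The grammar learners}

A tuple is \emph{observed} in $K$ if $E[\mathbf x]\in K$ for some context $E$.
The occurrence learner $G_{f,h}(K)$ has a state $[\mathbf x]$ for each observed
tuple of arity at most $f$. Its start states are the $[w]$ with $w\in K$, and it
has the following rules.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item $[\mathbf x]\to\rho([\mathbf u_1],\ldots,[\mathbf u_r])$ whenever
$\mathbf x=\rho(\mathbf u_1,\ldots,\mathbf u_r)$. The template $\rho$ may contain
terminals. It uses each component of each child once, keeps the components of
one child in order, and never makes two of them adjacent. The case $r=0$ is a
constant rule.
\item $[\mathbf x]\to[\mathbf y]$ whenever $\mathbf x$ and $\mathbf y$ have the
same type and $E[\mathbf x],E[\mathbf y]\in K$ for some $E$. We then call the
two tuples \emph{linked}.
\end{enumerate}
For $f=1$, (M1) can be replaced by the rules $[xy]\to[x][y]$ and $[c]\to c$,
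$c\in\Sigma$, without changing the language of any state. We write $\B_h(K)$ for
this CFG and put $\cd_h(L):=\cd(\B_h,L)$. It is the CFG learner of
\cite{Kuriyama} with the mutually derivable occurrences of each factor merged.
For trivial $h$ it is equivalent to the Clark--Eyraud grammar.

\begin{proposition}[Soundness; {\cite[Section 4.1]{Kuriyama}}]
\label{prop:sound}
Let $L$ be $(f,h)$-substitutable and let $K\subseteq L$ be finite. If
$[\mathbf x]$ derives $\mathbf y$ in $G_{f,h}(K)$, then
$\D_L(\mathbf y)=\D_L(\mathbf x)$. In particular $L(G_{f,h}(K))\subseteq L$.
\end{proposition}

Derivations preserve types, and enlarging $K$ only adds rules. Hence, for such
$L$, a sample $K\subseteq L$ is characteristic exactly when
$L(G_{f,h}(K))=L$.

\section{Uncomputability of the characteristic-data cost}

\begin{theorem}[Minimum exposure is uncomputable]
\label{thm:cost}
The following problem is $\Pi^0_1$-complete. Given an alphabet $\Sigma$, an
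observer $h:\Sigma^*\to M$, a target $L=h^{-1}(P)$ specified by $P\subseteq M$,
and an integer $N$, decide whether
\[
 \cd_h(L)\le N .
\]
In particular $\cd_h(L)$ is not computable from $h$ and $P$.
\end{theorem}

\subsection{Gate systems}

\begin{definition}[Gate system]
A \emph{gate system} consists of two finite directed graphs on disjoint vertex
sets $A$ and $B$, initial vertices $\mathsf a\in A$ and $\mathsf b\in B$ from
which all vertices of the respective graphs are reachable, and two sets
$O_\downarrow,O_\rightarrow\subseteq A\times B$. A \emph{tape} is the empty word
or the vertex sequence of a directed path from an initial vertex. Paths may
repeat vertices.

Given tapes $a_1\cdots a_m$ and $b_1\cdots b_n$, a walker starts at $(1,1)$. From
$(i,j)$ it may step
\begin{itemize}
\item down to $(i+1,j)$, if $i\le m$ and either $j=n+1$ or
$(a_i,b_j)\in O_\downarrow$;
\item right to $(i,j+1)$, if $j\le n$ and either $i=m+1$ or
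$(a_i,b_j)\in O_\rightarrow$.
\end{itemize}
It \emph{escapes} if it can reach $(m+1,n+1)$, or equivalently row $m+1$ or
column $n+1$. The system is \emph{universal} if the walker escapes on every pair
of tapes.
\end{definition}

The walker has no memory, so routes that meet cannot be kept apart afterwards.
The next construction is laid out with this in mind.

\begin{lemma}[Universality is undecidable]
\label{lem:gates}
Universality of gate systems is $\Pi^0_1$-hard.
\end{lemma}

\begin{proof}
Let $\varphi_1,\varphi_2:\Lambda_1^*\to\Lambda_2^*$ be an instance of Post's
problem, with $\Lambda_1\cap\Lambda_2=\varnothing$. Let $\pi_j$ erase the letters
outside $\Lambda_j$. The \emph{complete} first and second tapes are
\[
 {\vdash}\,x_1\,{\dashv}\,{!}\;\;{\vdash}\,x_2\,{\dashv}\,{!}
 \qquad\text{and}\qquad
 {\vdash}\,y_1\,{\dashv}\,{!}\;\;{\vdash}\,y_2\,{\dashv}\,{!},
\]
where $x_i\in\{\lambda\varphi_i(\lambda):\lambda\in\Lambda_1\}^+$ and
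$y_j\in\Lambda_j^*$. Each has two \emph{halves}. The instance has a solution
exactly when some complete pair satisfies
\begin{equation}
\label{eq:four}
 \pi_j(x_i)=y_j\qquad\text{for all }i,j\in\{1,2\}.
\end{equation}

Annotate each letter with the state reached just before it by a deterministic
automaton. This automaton checks the format and records the current half,
whether the previous letter was $\vdash$, and the numbers modulo $4$ of
$\Lambda_1$-letters and of $\Lambda_2$-letters read in the current half. The
vertices are the annotated letters occurring in complete tapes, and the edges
join those occurring consecutively. The tapes are then exactly the prefixes of
complete tapes.

Suppose the walker sees $c$ on the first tape and $d$ on the second. Its moves
are given by the first applicable line. Comparisons of letters ignore
annotations.
\begin{enumerate}[label=(\alph*),leftmargin=*]
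\item If $c$ is the first letter of its tape: right unless $d$ is the final
${!}$, and also down if $d={\vdash}$.
\item If $d={\vdash}$: down unless $c$ is the final ${!}$, and also right if $c$
directly follows a $\vdash$.
\item If $d={!}$: down.
\item If $c={!}$: right. If $c={\vdash}$: no move.
\item Otherwise let $d$ lie in half $j$. Let $\delta\in\mathbb Z_4$ be the number
of $\Lambda_j$-letters before $c$ in its half minus the number before $d$ in its
half. If $\delta$ is odd, move right. If $\delta=2$, move down. If $\delta=0$,
there is no move when $c=d={\dashv}$; the move is right when
$c\in\Lambda_j\cup\{\dashv\}$ and $c\ne d$; and it is down in all other cases.
\end{enumerate}

If a tape is incomplete, the walker escapes along the first column or the first
row. Suppose both are complete. The positions governed by (e) form four
rectangles, one for each pair $(x_i,y_j)$. Lines (a) and (b) lead to the top left
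corner of each rectangle. Apart from that they stay in the first row and the
$\vdash$ columns, and they do not leave the tapes.

Inside a rectangle the walk is deterministic. It skips letters outside
$\Lambda_j\cup\{\dashv\}$ and compares $\pi_j(x_i){\dashv}$ with $y_j{\dashv}$,
while $\delta$ stays in $\{0,1\}$. If these words are equal, it stops at
$({\dashv},{\dashv})$. Otherwise it moves right at the first mismatch. From then
on $\delta\in\{2,3\}$ for as long as it remains in the rectangle, so it keeps
moving until it meets a ${!}$ row or a ${!}$ column. By (d) and (c) it then
escapes down the ${!}$ column.

Thus the walker fails to escape exactly on the complete pairs satisfying
\eqref{eq:four}. The system is universal if and only if the instance has no
solution.
\end{proof}

\subsection{The gated family}

Fix a gate system. Its \emph{down gates} are the pairs $(a,d)$ in
$O_\downarrow\cup(A\times\{\#\})$, and its \emph{right gates} are the pairs in
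$O_\rightarrow\cup(\{\#\}\times B)$. We regard the two kinds as disjoint and let
$k$ be the total number of gates. Let $q$ be a positive multiple of $3$, and put
\[
 N:=kq^2+q^2/3 .
\]

For every vertex $v\in A\cup B$, the alphabet $\Sigma$ contains the letter $v$,
\emph{value letters} $v^{(1)},\ldots,v^{(q)}$, and letters
$t_{v,1},\ldots,t_{v,q}$. These are \emph{left} letters if $v\in A$ and
\emph{right} letters if $v\in B$. There is also a centre letter $\#$ and a
\emph{gate letter} $\beta_g$ for each gate $g$. The \emph{mirror image} of a
definition is obtained by reversing words and arrows, exchanging $A$ with $B$,
and exchanging down gates with right gates.

Make $\Sigma$ a directed graph with the following edges and their mirror images:
\begin{gather*}
 a\to a^{(\nu)}\to t_{a,1}\to\cdots\to t_{a,q}\to\#,\qquad a\to\#
 \qquad(a\in A,\ 1\le\nu\le q),\\
 t_{a,q}\to a'\qquad(a\to a'\text{ an edge of the first graph}),\\
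 \beta_g\to a^{(\nu)},\qquad \beta_g\to t_{b,1}
 \qquad(g=(a,d)\text{ a down gate},\ 1\le\nu\le q,\ b\in B).
\end{gather*}
From now on a \emph{path} is a word that follows these edges. Gate letters can
occur only at the ends of a path. The words
$\mathbf t_a:=t_{a,1}\cdots t_{a,q}$ and $\mathbf t_b:=t_{b,q}\cdots t_{b,1}$ are
\emph{bars}. The words $a\,a^{(\nu)}\mathbf t_a$ and $\mathbf t_b\,b^{(\nu)}b$ are
\emph{blocks}. A \emph{core} is a path that contains $\#$ and no gate letter.

The target $L$ consists of the following words, together with the mirror images
of (T2) and (T3).
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item All paths from $\mathsf a$ to $\mathsf b$.
\item For each down gate $g=(a,d)$, all paths from $\beta_g$ to $d$ or to a right
value letter.
\item For each down gate $g=(a,d)$ and each $\nu$, the word
$\beta_g\,a^{(\nu)}\mathbf t_a$.
\end{enumerate}
This language is regular and is closed under changing values. Each of its words
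has at most one gate letter.

Let $\mathcal I$ be the set of words that contain $\#$, contain a gate letter, or
are longer than $N$. Write $w\approx w'$ if
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item $w$ and $w'$ are syntactically equivalent for $L$;
\item both are empty, or they have the same first letter and the same last
letter, up to values; and
\item $w=w'$, or both belong to $\mathcal I$.
\end{enumerate}
Each condition defines a congruence of finite index; for (O3), note that
$\mathcal I$ is a cofinite ideal. Let $h$ be the quotient morphism of $\approx$.
It recognizes $L$ and is computable from the gate system and $q$.

A word of type (T1) spells two tapes, from the outside towards the centre. To
peel a block off one end while the other end shows a given letter, the
hypothesis needs an example for each of the $q$ values, and each such example
contains a bar. One move of the walker therefore costs about $q^2$. The words
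(T3) force this payment for every gate, and the words (T2) allow the same payment
to expose the move. The budget $N$ leaves too little for any further move.

\subsection{The upper bound for universal systems}

\begin{lemma}[The gates suffice]
\label{lem:upper}
There is a positive integer $C$, computable from the gate system and independent
of $q$, such that $\cd_h(L)\le kq^2+Cq$ whenever the system is universal.
\end{lemma}

\begin{proof}
Cut each bar into two pieces, the letter $t_{v,1}$ and the rest. A \emph{symbol}
is such a piece or a letter that belongs to no bar. Every target word is a string
of symbols. A word is \emph{plain} if all its value letters have value $1$. The
number $s$ of plain symbols does not depend on $q$, and $s\ge4$.

For a down gate $g=(a,d)$ put $z_g:=\mathbf t_a\#d$ if $d\in B$, and
$z_g:=\mathbf t_a\#$ if $d=\#$. Let $K$ consist of all plain target words with at
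most $3s+1$ symbols, and of the words
\[
 \beta_g\,a^{(\nu)}z_g,\qquad \beta_g\,t_{b,1}b^{(\nu)}
 \qquad(g=(a,d)\text{ a down gate},\ b\in B,\ 1\le\nu\le q)
\]
with their mirror images. Then $K\subseteq L$. The first displayed family and its
mirror image cost at most $kq(q+5)$ in total. Everything else costs $O(q)$, with
a computable constant. Thus $\|K\|\le kq^2+Cq$. We show that $\B_h(K)$ generates
$L$.

Consider strings of symbols that are factors of target words. Call such a string
\emph{coarse} if it is a core, or runs from a down-gate letter to $\#$ or to a
right letter, or is of the mirror-image kind. A coarse word lies in $\mathcal I$
and is not a factor of a word of type (T3) or its mirror image. Membership of a
path in the rest of $L$ depends only on its ends, up to values. So coarse words
with the same end symbols, up to values, are $\approx$-equivalent.

For coarse $w$, fix a plain coarse word $r(w)$ with these end symbols and as few
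symbols as possible. It has at most $s$ symbols. Any coarse word can be completed
to a target word by adding at most $2s$ plain symbols. Therefore:
\begin{quote}
$(\ast)$ Two plain coarse words with the same end symbols and at most $s+1$
symbols each are observed and linked.
\end{quote}
Call $w$ \emph{derivable} if $[r(w)]$ derives $w$. The words $\#$ and
$\beta_gt_{b,1}$ are derivable. Let $w$ be derivable and let $w'$ be coarse. Then
$w'$ is derivable in each of the following cases, and in their mirror images.

\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $w'=cw$ for a plain symbol $c$. Indeed $(\ast)$ links $r(w')$ with
$c\,r(w)$.
\item $w'=a^{(\nu)}w$, where $w$ is a core that begins with $\mathbf t_a$ and ends
in $d$, and $g=(a,d)$ is a down gate. Use
\[
 [r(w')]\to[a^{(1)}z_g]\to[a^{(\nu)}z_g]\Rightarrow^*
 a^{(\nu)}[z_g]\to a^{(\nu)}[r(w)].
\]
The second step comes from the context $\beta_g\Box$, and the first and last
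come from $(\ast)$.
\item $w'=w\,b^{(\nu)}$, where $w$ runs from a down-gate letter $\beta_g$ to
$t_{b,1}$. Use
\[
 [r(w')]\to[\beta_gt_{b,1}b^{(1)}]\to[\beta_gt_{b,1}b^{(\nu)}]\Rightarrow^*
 [\beta_gt_{b,1}]\,b^{(\nu)},
\]
and note that $r(w)=\beta_gt_{b,1}$.
\end{enumerate}

Let $w$ be of type (T1). Each side of $\#$ is a sequence of blocks, possibly with
one extra vertex letter next to $\#$. The blocks spell two tapes, and an escaping
walk gives an order in which to peel them off the two ends. Remove an extra
vertex letter as soon as it is exposed. Whenever a left block with vertex $a$ is
peeled off, the current core ends in a letter $d$ such that $(a,d)$ is a down
gate, and symmetrically on the right. Read backwards, this process builds $w$
from $\#$ by (E1) and (E2). So $w$ is derivable.

Let $w$ be of type (T2). It begins with $\beta_gt_{b,1}$ or with $\beta_gx\#$,
where $x$ consists of left letters. The core $x\#$ is derivable by (E1) and (E2),
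because every $(a,\#)$ is a gate. Then $\beta_gx\#$ is derivable by (E1). In both
cases the rest of $w$ is added by (E1) and (E3).

For words of these two types $r(w)\in K$, so they are generated. Finally
$\beta_ga^{(1)}\mathbf t_a\in K$, and the $\approx$-equivalent words
$\beta_ga^{(1)}$ and $\beta_ga^{(\nu)}$ are linked through the context
$\Box z_g$. This gives (T3). The mirror images are handled in the same way.
\end{proof}

\subsection{The lower bound for nonuniversal systems}

\begin{lemma}[Any other move exceeds the budget]
\label{lem:lower}
If $\cd_h(L)\le N$, then the gate system is universal.
\end{lemma}

\begin{proof}
Let $K$ be characteristic with $\|K\|\le N$.

\emph{Step 1: one-sided factors are rigid.}
Suppose that a state $[p']$ derives a word $p$ consisting only of left letters,
or only of right letters. We claim that $p'=p$. We have $p'\approx p$, and $p'$
is a path because it is observed. By (O2) both ends of $p'$ lie on the same side,
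so $p'$ contains neither $\#$ nor a gate letter. Since $|p'|\le N$, it is not in
$\mathcal I$, and (O3) proves the claim.

\emph{Step 2: the compulsory examples.}
Let $g=(a,d)$ be a down gate, and take a derivation of
$\beta_ga^{(\nu)}\mathbf t_a$. The lowest node covering the first two letters
uses a rule $[p_1p_2]\to[p_1][p_2]$. Here $[p_1]$ derives $\beta_g$, and $[p_2]$
derives a nonempty prefix of $a^{(\nu)}\mathbf t_a$. By (O2), $p_1$ ends in
$\beta_g$. By Step~1, $p_2$ begins with $a^{(\nu)}$. Hence some sample word
contains $\beta_ga^{(\nu)}$. Being a target word, it begins with
$\beta_ga^{(\nu)}\mathbf t_a$. Choose one such word and call this occurrence of
$\mathbf t_a$ \emph{reserved}.

Do this for all gates of both kinds and all values. This reserves $kq$ bars, in
distinct sample words. The sample contains at most $N/q=kq+q/3$ bars, so at most
$q/3$ are unreserved.

\emph{Step 3: a value seen only at gates.}
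In a target word containing $\#$, every value letter has its own bar between
itself and $\#$. A sample word with $u\ge1$ unreserved bars has at most
$u+1\le2u$ bars. So the sample words that contain both $\#$ and an unreserved bar
have at most $2q/3$ value letters in total. Fix a value $\nu$ that occurs in none
of them.

A sample word containing $\#$ and a left value letter $a^{(\nu)}$ then has exactly
one bar, and that bar is reserved. The word therefore consists of
$\beta_ga^{(\nu)}\mathbf t_a$ for a down gate $g=(a,d)$, at most one vertex letter,
the letter $\#$, and at most one further vertex letter. By (T2) it ends in $d$.
As $(a,\#)$ is also a gate, we obtain the following statement and its mirror
image.
\begin{quote}
$(\dagger)$ An observed core containing $a^{(\nu)}$ has no other value letter,
and its last letter $d'$ makes $(a,d')$ a down gate.
\end{quote}

\emph{Step 4: a derivation is an escape.}
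The walker escapes if a tape is empty, so take nonempty tapes $a_1\cdots a_m$ and
$b_1\cdots b_n$. The word
\[
 w=a_1a_1^{(\nu)}\mathbf t_{a_1}\cdots a_ma_m^{(\nu)}\mathbf t_{a_m}
 \;\#\;
 \mathbf t_{b_n}b_n^{(\nu)}b_n\cdots\mathbf t_{b_1}b_1^{(\nu)}b_1
\]
is of type (T1), so it has a derivation. Follow the branch from the root to the
leaf $\#$. The yields along it are cores. Give such a core the position $(i,j)$ if
it omits $i-1$ left and $j-1$ right value letters of $w$. The branch starts at
$(1,1)$ and ends at $(m+1,n+1)$.

Consider a step that changes the position. By symmetry, assume that it splits a
yield $pz$ into a word $p$ of left letters and a core $z$. By Step~1 the rule is
$[pz']\to[p][z']$ with $z'\approx z$. By (O2), $pz'$ is an observed core. It
contains $a_i^{(\nu)}$. By $(\dagger)$ this is the only value letter in $p$, and
$z'$ ends in a letter $d'$ for which $(a_i,d')$ is a down gate. By (O2), $z$ also
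ends in $d'$. If $d'=\#$, then $j=n+1$. Otherwise $d'=b_j$ and
$(a_i,b_j)\in O_\downarrow$. In both cases the step from $(i,j)$ to $(i+1,j)$ is
legal. Hence the walker escapes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Given a gate system, compute $C$ and take $q=3C$. Then $N=kq^2+Cq$, and
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
 \boxed{\cd_h(L)\le N\iff\text{the gate system is universal}.}
\]
Lemma~\ref{lem:gates} yields hardness. Conversely, $\cd_h(L)>N$ says that each of
finitely many samples has a hypothesis that misses some word of $L$. This is a
recursively enumerable condition.
\end{proof}

\begin{corollary}[Minimum samples cannot always be certified]
Let $\mathcal C$ be a recursively enumerable set of triples $(h,P,K)$, in each of
which $K$ is characteristic for $h^{-1}(P)$ under $\B_h$. Then, for some regular
target $h^{-1}(P)$, no minimum characteristic sample $K$ has
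$(h,P,K)\in\mathcal C$.
\end{corollary}

\begin{proof}
Otherwise $\cd_h(L)\le N$ could be confirmed by enumerating $\mathcal C$, and a
$\Pi^0_1$-complete problem would be recursively enumerable.
\end{proof}

\section{Undecidable locking at every fan-out}

When the sample is the input, the alphabet, the observer and the target can all
be fixed. In this section
\[
 \Sigma=\{a,b,0,1\},\qquad T=\{a,b\},\qquad L_0=(\Sigma\Sigma)^+,
\]
and $h$ is trivial. Tuples that share a context in $L_0$ have total lengths of
equal parity. Hence $L_0$ is $(f,h)$-substitutable for every $f$.

\begin{theorem}[Locking is undecidable for one fixed target]
\label{thm:locking}
From a CFG for a language $Z\subseteq(TT)^+$ one can compute a finite
$K\subseteq L_0$ such that, for every $f\ge1$,
\[
 \boxed{L(G_{f,h}(K))=Z\cup(L_0\setminus T^+).}
\]
Consequently, for each fixed $f$, it is $\Pi^0_1$-complete to decide whether a
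sample is characteristic for $L_0$ under $G_{f,h}$.
\end{theorem}

\begin{proof}
\emph{The sample.}
Take a grammar for $Z\cup(L_0\setminus T^+)$, with start symbol $S$ and no useless
symbols, whose productions all have the form $X\to X_1X_2$. Here $X_1$ and $X_2$
may be terminals. Write $L(X)$ for the language of a symbol. All words of $L(X)$
have the same length parity, which we call the parity of $X$.

A \emph{marker} is a word $01^n0$ with $n\ge2$. All markers chosen below are
distinct. Choose a marker $m_X$ of the parity of $X$ for each nonterminal $X$, and
put $m_c=c$ for each terminal $c$. For each production $p:X\to X_1X_2$, choose
markers $l_p$ and $r_p$ of the parities of $X_1$ and $X_2$, and form the three
pairs
\[
 (m_X,\,l_pr_p),\qquad(m_{X_1},\,l_p),\qquad(m_{X_2},\,r_p).
\]
For each such pair $e=(z,z')$, choose markers $u_e,v_e$ so that $u_ezv_e$ and
$u_ez'v_e$ have even length. Let $K$ consist of all these words and $m_S$.

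The two members of each pair are linked. Hence $[m_X]$ derives
$[m_{X_1}][m_{X_2}]$ for every production, and the hypothesis contains $L(S)$. By
soundness, it remains to show that every generated word in $T^+$ lies in $Z$.

\emph{Names.}
Say that $m_X$ \emph{names} $X$. For $p:X\to X_1X_2$, the words $l_p$, $r_p$ and
$l_pr_p$ name $X_1$, $X_2$ and $X$. Every sample word names $S$. No word names two
symbols. Put $\val(x):=L(X)\cap T^+$ if $x$ names $X$, and $\val(x):=\varnothing$
if $x$ names nothing. Call $x$ \emph{useful} if $\val(x)\ne\varnothing$. The
letters $a$ and $b$ are useful, while $0$ and $1$ are not.

In a sample word, every run of at least two $1$'s belongs to one of the markers
from which that word was built. So markers occur only where they were placed. An
occurrence of a useful word is therefore a whole sample word, the middle $z$ of a
sample word $u_ezv_e$, or one of the two halves of a middle $l_pr_p$. This has
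three consequences.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item An observed tuple with only useful components has arity one. Indeed, two
disjoint useful occurrences must be the halves of a middle, and these have no
separator between them.
\item If an observed word $x$ is a product $x_1\cdots x_n$ of useful words, then
$\val(x_1)\cdots\val(x_n)\subseteq\val(x)$. Indeed, either $n=1$, or $n=2$ and
$(x_1,x_2)=(l_p,r_p)$.
\item If a useful word $x$ is linked with $y$, then both name the same symbol. If
the shared context is empty, both are sample words. Otherwise the context
contains some $u_e$, so both sample words come from the pair $e$. If $x$ is the
whole middle, so is $y$. If $x$ is half of $l_pr_p$, the context contains the
other half. That half does not occur in the other word of the pair, so $y=x$.
\end{enumerate}

\emph{The invariant.}
We show by induction on derivations that if $[\mathbf x]$ derives a tuple
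$\mathbf y$ over $T$, then $\mathbf x=(x)$, $\mathbf y=(y)$ and $y\in\val(x)$. For
a rule (M2) this follows from (iii), since linked tuples have equal arity. For a
rule (M1), the induction hypothesis makes every child a single useful word, and
all terminals in the template lie in $T$. So each component $x_i$ of $\mathbf x$
is a product of useful words. By (ii) we have $y_i\in\val(x_i)$, and by (i) the
arity is one.

Every start state names $S$, so a generated word in $T^+$ belongs to
$L(S)\cap T^+=Z$. This proves the displayed equality.

Finally, given a context-free $Y\subseteq T^+$, let $Z$ be its image under the
substitution $c\mapsto\{ac,bc\}$. Then $K$ locks if and only if $Y=T^+$. Failure
to lock is witnessed by a missed word, so the problem is $\Pi^0_1$-complete.
\end{proof}

\begin{corollary}[No bound on the first error]
For fixed $f$, no computable function of $\|K\|$ bounds the length of a shortest
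word of $L_0$ missed by $G_{f,h}(K)$, over all nonlocking samples
$K\subseteq L_0$.
\end{corollary}

\begin{proof}
Such a bound would reduce locking to finitely many membership tests.
\end{proof}

\section{Reduction and a decidable locking criterion}

In a grammar derivation, a substitution cannot act on material that straddles
the boundary of an earlier one. We now lift this restriction for substitutions
that shorten the word.

\subsection{The reduction learner}

Fix $f$ and $h$, and write $G(K)$ for $G_{f,h}(K)$. Let $\ell$ be the greatest
length of a word in $K$. For each observed tuple $\mathbf x$, fix a tuple
$\mu(\mathbf x)$ of least total length among those derived by $[\mathbf x]$. Thus
$|\mu(\mathbf x)|\le|\mathbf x|\le\ell$.

\begin{definition}[Reduction learner]
A \emph{redex} for $[\mathbf x]$ is a tuple $\mathbf y$ derived by $[\mathbf x]$
with $|\mu(\mathbf x)|<|\mathbf y|\le\ell$. A \emph{reduction} replaces a word
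$E[\mathbf y]$ by $E[\mu(\mathbf x)]$. Let $\Irr(K)$ be the set of words that
admit no reduction. Let $\nf_K(w)\in\Irr(K)$ be obtained from $w$ by repeatedly
applying the first available reduction, in a fixed order of occurrences and
states. The hypothesis $\R_{f,h}(K)$, which is represented by $K$ itself, has the
language
\[
 L(\R_{f,h}(K)):=L(G(K))\cup\{w\in\Sigma^+:\nf_K(w)\in L(G(K))\}.
\]
The empty sample gives the empty language.
\end{definition}

\begin{lemma}[Irreducible generated words are short]
\label{lem:short}
Every word of $L(G(K))\cap\Irr(K)$ has length at most $\ell$.
\end{lemma}

\begin{proof}
Take a derivation of a word $w$ with $|w|>\ell$. Call a node \emph{minimal} if its
tuple has the least total length possible for its state. The root is not
minimal. Choose a nonminimal node whose children are all minimal, with state
$[\mathbf x]$ and tuple $\mathbf y$. If the rule there is (M2), then $\mathbf y$ is
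the tuple of a minimal node, so $|\mathbf y|\le\ell$. If it is (M1), each child
derives a tuple no longer than its own label, so
$|\mathbf y|\le|\mathbf x|\le\ell$. Thus $\mathbf y$ is a redex.

Templates keep the components of a child in order and never make them adjacent.
So $\mathbf y$ occurs in $w$ with nonempty separators, and $w$ is reducible.
\end{proof}

\begin{theorem}[Exact locking criterion]
\label{thm:reduction}
Let $L$ be $(f,h)$-substitutable and let $K\subseteq L$ be finite and nonempty.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $L(G_{f,h}(K))\subseteq L(\R_{f,h}(K))\subseteq L$. Hence
$\cd(\R_{f,h},L)\le\cd(G_{f,h},L)$.
\item $K$ is characteristic for $L$ under $\R_{f,h}$ if and only if
\[
 \boxed{L\cap\Irr(K)\subseteq L(G_{f,h}(K)).}
\]
\item This condition is decidable from $f$, $h$, $K$ and any MCFG for $L$. From
$f$, $h$ and such a grammar one can compute $\cd(\R_{f,h},L)$ whenever it is
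finite.
\item For $f=1$, membership of $w$ in $L(\R_{1,h}(K))$ is decidable in time
polynomial in $|w|$, $\|K\|$ and the size of $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:sound}, a redex and its replacement have the same
distribution. So $w\in L$ if and only if $\nf_K(w)\in L$. Together with
$L(G(K))\subseteq L$ this gives the inclusions. Every sample characteristic for
the grammar learner is therefore characteristic for $\R_{f,h}$.

(ii) An irreducible word is accepted only if it lies in $L(G(K))$, so the
condition is necessary. If the condition holds and $w\in L$, then
$\nf_K(w)\in L\cap\Irr(K)$, so $w$ is accepted. Enlarging $K$ enlarges the state
languages and does not decrease $\ell$. Every redex thus remains a redex,
$\Irr(K)$ can only shrink, and the condition persists.

(iii) For MCFGs, membership and emptiness are decidable, and intersection with a
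regular language is effective \cite{SekiEtAl1991}. There are finitely many
redexes and they can be listed. So $\Irr(K)$ is effectively regular: its
complement is the union of the sets
$\Sigma^*y_1\Sigma^+y_2\cdots\Sigma^+y_d\Sigma^*$ over all redexes
$(y_1,\ldots,y_d)$. By Lemma~\ref{lem:short}, the condition holds exactly when
$L\cap\Irr(K)$ has no word longer than $\ell$ and each of its remaining words lies
in $L(G(K))$. This requires one emptiness test and finitely many membership tests.
To compute the cost, test the subsets of $L$ in order of size.

(iv) The grammar $\B_h(K)$ and the words $\mu(x)$ are computable in polynomial
time. A reduction is found by parsing all factors of the current word from all
states. There are at most $|w|$ reductions.
\end{proof}

For $f=1$ the cost in (iii) is finite for every $(1,h)$-substitutable context-free
target, because $\B_h$ has a characteristic sample for it \cite{KuriyamaCFG}. So
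the reduction learner's cost is computable on all inputs of
Theorem~\ref{thm:cost}.

\subsection{The saving has no computable bound}
\label{sec:saving}

Let $\R$ be the reduction learner with $f=1$ and the trivial observer.

\begin{theorem}[Nonrecursive saving over grammar learners]
\label{thm:saving}
There is a finite alphabet $\Sigma$ with the following property. For every total
computable learner $\mathcal A$ over $\Sigma$ that outputs CFGs, and every
computable $F:\mathbb N\to\mathbb N$, some finite substitutable
$L\subseteq\Sigma^+$ satisfies
\[
 \boxed{\cd(\mathcal A,L)>F\bigl(\cd(\R,L)\bigr).}
\]
\end{theorem}

Fix a deterministic machine with an undecidable halting problem that sweeps its
tape alternately to the right and to the left, adding a blank at each turn. Such
a machine can simulate a universal Turing machine by marking the simulated head
on the tape. Each of its states is either right-moving or left-moving. We write
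its transitions as rewriting rules of the following forms and their mirror
images:
\[
 p\,c\to c'\,\tau_\rho\,p',\qquad
 p\,\rangle\to p''\,\tau_\rho\,{\sqcup}\,\rangle\,{\bullet},\qquad
 p\,\tau\to\tau\,{\circ}\,p .
\]
Here $p,p'$ are right-moving, $p''$ is left-moving, $c,c'$ are tape letters and
$\sqcup$ is the blank. Each rule $\rho$ of the first two forms has its own
\emph{trace letter} $\tau_\rho$. The letter $\circ$ is one more trace letter. The
third form lets every state pass over every trace letter $\tau$. Let $\Sigma$
consist of all these letters, including the states. The run on input $w$ starts at
$c_0=\langle p_0w\rangle$, with $p_0$ right-moving.

A configuration contains exactly one state, called its head, and has at most one
successor. It also has at most one predecessor among all words, because the head
and the one or two letters behind it identify the last rule. The word $c_0$ has
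no predecessor. The part between the brackets grows at every step.

For a set $P$ of rules, let $L_{w,P}=\{c_0,c_1,\ldots\}$ be the set of
configurations in the longest initial part of the run that uses only rules of $P$.

\begin{lemma}[Runs are substitutable]
\label{lem:runs}
Every $L_{w,P}$ is substitutable.
\end{lemma}

\begin{proof}
Let $c_s=uxv$ and $c_t=uyv$, where $s<t$ and $x,y$ are nonempty. Suppose first that
the head turns at both ends between times $s$ and $t$. Then $c_s$ and $c_t$ have
different numbers of $\bullet$'s at each end, so $u,v\in\{\bullet\}^*$. Each of $x$
and $y$ therefore contains a whole bracketed part, whose length determines the
time. Both distributions equal $\{u\Box v\}$.

Otherwise there is at most one turn. Write $c_s=u_0x_0v_0$ and $c_t=u_0y_0v_0$,
where $x_0$ is the factor of $c_s$ consumed by the steps from $s$ to $t$. We claim
that $x_0$ and $y_0$ begin with different letters. If there is a turn at the left
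end, they begin with $\langle$ and $\bullet$. If not, the head moves right and
then left, where either phase may be empty, and there are two cases.
\begin{itemize}
\item If $x_0$ begins with the head, that head is right-moving. Then $y_0$ does
not begin with a right-moving head.
\item If $x_0$ begins with another letter, that letter is consumed by the last
step. Then $y_0$ begins with the head.
\end{itemize}
By symmetry $x_0$ and $y_0$ also end with different letters. Hence $u$ is a prefix
of $u_0$ and $v$ is a suffix of $v_0$. So $x$ rewrites to $y$ by rules of $P$.

If $u'xv'\in L_{w,P}$, then $u'yv'\in L_{w,P}$ by uniqueness of successors. The
converse follows from uniqueness of predecessors and the fact that $c_0$ has
none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saving}]
Let $K_t=\{c_0,\ldots,c_t\}$, and let $P_t$ be the set of rules used in the first
$t$ steps. The two sides of each rule in $P_t$ are linked in $K_t$, and the right
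side is longer, so it is a redex. Hence $c_0$ is the only word of $L_{w,P_t}$ that
can be irreducible. By Lemma~\ref{lem:runs} and
Theorem~\ref{thm:reduction}(ii), $K_t$ is characteristic for $L_{w,P_t}$ under
$\R$.

Suppose the theorem fails for $\mathcal A$ and $F$. We may take $F$
nondecreasing. Let $\psi(n)$ be the greatest length of a word in a finite language
$L(\mathcal A(K))$ with $\|K\|\le F(n)$, or $0$ if there is no such word. Finiteness
of context-free languages is decidable, so $\psi$ is computable. By assumption, if
$L_{w,P_t}$ is finite, then all its words have length at most $\psi(\|K_t\|)$.

We can now decide whether the machine halts on $w$. Start with $t=0$. Continue the
run from $c_t$ until the machine halts, or uses a rule outside $P_t$, or reaches a
configuration longer than $\psi(\|K_t\|)$ using only rules of $P_t$. In the third
case $L_{w,P_t}$ is infinite, so the machine never halts. In the second case,
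replace $t$ by the current time and repeat. There are only finitely many rules, so
the procedure terminates. This contradicts the choice of the machine.
\end{proof}

\section{Discussion and research interpretation}

The exact formulas of \cite{Kuriyama} have no computable extension to all regular
targets and their observers. In the proof, the cause is the scheduling phenomenon
identified in that paper. Every value is seen at every gate, and the undecidable
question is whether these local substitutions can always be ordered into one
derivation. In this sense laminar scheduling is undecidable already at fan-out
one.

The reduction learner shows that the difficulty depends on how the evidence is
used. It draws at least as many conclusions from each sample, yet its
characteristic samples can be recognized. By Theorem~\ref{thm:saving}, insisting
on a CFG as the output can increase the data requirement beyond every computable
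bound.

The results have definite limits. Theorem~\ref{thm:cost} uses an alphabet and an
observer that grow with the instance, and it concerns the exact value of the cost
at fan-out one. We do not know whether $\cd_h$ is computable for a fixed observer,
in particular the trivial one, or whether it can be approximated within a constant
factor. Nor have we shown that the Pareto frontier taken over all safe observers
is uncomputable. Theorem~\ref{thm:locking} uses the convention of \cite{Kuriyama}
that tuple components and their separators are nonempty.

\end{document}
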